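# The Price of Separating Mean and Covariance Steering: Tight Bounds for Rest-to-Rest Planning under Symmetric Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance constraints couple the mean and covariance of a linear Gaussian system, because feedforward and feedback share the same actuators. The PRISM planner of Rose, Jewison, and How removes this coupling by tightening the constraints once, offline, but gives no bound on the resulting loss in cost. We determine the best factor that such tightening admits in the following setting: symmetric limits on $d$ control and non-position state coordinates, routes that stop between convex regions, a fixed obstacle inflation, and boundary covariances in a shrinkable range. For any $\eta>0$, one constant gain follows every such route at no more than $d+1+\eta$ times the cost of jointly optimized affine feedback, plus a constant independent of the route. The gain nearly maximizes a normalized volume of the tightened constraint set. No factor below $d+1$ is possible, even if the tightening may depend on the route. If the tightening is chosen for a single leg whose endpoints share a covariance that can be held in place, the worst-case ratio of durations over all systems is exactly 4. Finally, no finite factor survives an arbitrarily small asymmetry in the limits, or legs that may turn a corner without stopping.

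## I. Introduction

A robot with noisy dynamics needs its actuators both to travel and to keep its uncertainty small. Without constraints, these tasks can be optimized independently [2]. Chance constraints make them compete, so covariance steering methods optimize feedforward and feedback together for each maneuver [3], [4]. This is expensive when many queries must be answered.

Belief roadmaps such as FIRM [5] move part of the work offline by connecting stationary beliefs. PRISM [1] goes further. It shrinks the covariance while the mean is at rest, then moves the mean under constraints tightened for one precomputed feedback policy. Rose, Jewison, and How prove that this planner is sound, and that it is complete under assumptions on the system, the map, and the boundary distributions. They reduce its cost by local optimization, but do not compare that cost with the global optimum.

Offline tightening is also standard in stochastic model-predictive control [6], and the tightening itself has been optimized in the robust setting [7]. Separate design of feedforward and feedback is known to be nearly optimal for small noise [8]. To our knowledge, no earlier result bounds the cost of a fixed tightening uniformly over linear systems and noise levels.

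Such a bound need not exist. A jointly optimized plan can briefly give an actuator to feedforward and repair the covariance afterward. A fixed tightening must leave room for the largest feedforward and the largest feedback simultaneously, even when feedback needs almost the entire actuator range.

This paper identifies a setting in which the loss is bounded, and finds its worst-case value. Throughout, the benchmark is time-varying affine feedback with the same stops and the same obstacle inflation. Our contributions are:

1. A rule for choosing one gain, without knowledge of the map or the query, that achieves the factor $d+1+\eta$ up to an additive constant. It requires symmetric limits on $d$ coordinates, convex legs, and boundary covariances in a shrinkable range (Theorem VI.1). The factor does not depend on the state dimension, the noise, or the number of constraint faces.
2. A matching lower bound for every $d$. It holds even for route-dependent tightenings and time-varying gains (Theorem VI.2).
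3. The tight factor 4 in duration when the tightening is chosen for one convex leg, under symmetric limits, with a covariance at both ends that can be held in place (Theorem VI.3).
4. Examples showing that neither symmetry nor stopping can be omitted from the first result (Theorem VI.4).

Several ingredients are classical. Convexity in the closed-loop response underlies disturbance feedback [9], and Shamma and Dahleh [10] average time shifts of a controller to obtain a time-invariant one. The reduction to memoryless gains is standard; see [2] and the recent treatment in [11]. Averaging delayed commands is a form of input shaping [12]. Our volume rule is a geometric analogue of the Nash product [13], and its analysis uses the formula for adding a segment to a convex body [14]. The lower bounds use the minimum control power needed to stabilize an unstable mode [15].

## II. Problem Statement

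### A. Notation and Mathematical Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\preceq$ for the semidefinite order. For $Z\succeq0$, let $|h|_Z=\sqrt{h^TZh}$. Sums of sets are Minkowski sums, and $[-y,y]$ is the segment joining $-y$ to $y$. A symmetric convex body $\mathcal K$ is the unit ball of a norm, denoted $\|\cdot\|_{\mathcal K}$.

### B. Problem

Consider the system and control law

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad u_k=v_k+K_k(x_k-\mu_k),\tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $\mu_k=\mathbb Ex_k$. The initial state is Gaussian, and the $w_k$ are standard Gaussian vectors, independent of each other and of $x_0$. Let $\Sigma_k$, $Y_k$, and $Z_k$ be the covariances of $x_k$, $u_k$, and $(x_k,u_k)$. The position is $Px$. A mean is *stationary* if $A\mu=\mu$.

We collect the limits on the control and the non-position state as $H(x,u)\in\mathcal C$. Here $H$ is linear, and $\mathcal C\subset\mathbb R^d$ is a bounded polytope with the origin in its interior. If only the control is limited, then $\mathcal C$ is the control set $\mathcal U$ and $d=m$. As in [1], $H(\mu,0)=0$ for stationary $\mu$.

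Fix a risk $\epsilon<1/2$ for each face and let $z=\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal distribution function. Let $\mathcal E(Z)\subset\mathbb R^d$ be the centered ellipsoid with support function $a\mapsto z|H^Ta|_Z$. The chance constraints of [1] on these limits are exactly

$$y_k+\mathcal E(Z_k)\subseteq\mathcal C,\qquad y_k:=H(\mu_k,v_k).\tag{2}$$

Obstacles are handled by inflation. We fix $r\in(0,\infty]$ and require

$$P\Sigma_kP^T\preceq rI.\tag{3}$$

The mean then moves in regions at distance at least $z\sqrt r$ from the obstacles. Without position constraints, $r=\infty$. The cost of $T$ steps is

$$J=\sum_{k=0}^{T-1}\big(v_k^TRv_k+\rho(Z_k)\big),\qquad \rho(Z_k):=c_T+\operatorname{tr}(RY_k),\tag{4}$$

with $R\succeq0$ and $c_T>0$. The *minimum-time* cost has $R=0$ and $c_T=1$. We call the data in (1)–(4) a *robot*.

**Definition II.1 (Routes and plans).** A *route* consists of stationary means $\mu^0,\dots,\mu^q$ and regions $\mathcal S_1,\dots,\mathcal S_q$ of position space. It is *convex* if every region is convex. A *query* is a route together with covariances $\Sigma_{\mathcal I}$ and $\Sigma_{\mathcal G}$. A *plan* for the query is a control law (1) such that:

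- $\Sigma_0=\Sigma_{\mathcal I}$ and $\Sigma_T\preceq\Sigma_{\mathcal G}$;
- (2) and (3) hold for $0\le k<T$;
- for some times $0=t_0\le\dots\le t_q=T$, we have $\mu_{t_i}=\mu^i$, and $P\mu_k\in\mathcal S_i$ throughout the $i$th *leg* $t_{i-1}\le k\le t_i$.

Every goal covariance used below satisfies the state constraints at a stationary mean, so these also hold at time $T$. A one-leg route with no position constraints is ordinary covariance steering between stationary means with free final time.

**Definition II.2 (Separation).** Step $k$ is *idle* if $\mu_k$ is stationary and $v_k=0$, and *moving* otherwise. A plan is *separated* if

$$y_k+\mathcal E(Z_l)\subseteq\mathcal C\quad\text{for all moving steps }k,l.$$

Thus one tightening is valid at all moving steps. Idle steps may use the entire constraint set. From a stationary start, PRISM's global planner always returns a separated plan.

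**Problem II.1.** *Find the least factor by which the cost of a separated plan can be guaranteed to approximate the cost of an arbitrary plan for the same query.*

Section III recalls the semidefinite description of feedback policies. Section IV develops the averaging operations used by the planner of Section V. Section VI states the main theorems, and Section VII presents the examples. Proofs of the numbered statements appear in the Appendix.

## III. Covariance Steering Preliminaries

For $Z=\begin{bmatrix}\Sigma&U^T\\U&Y\end{bmatrix}\succeq0$, define

$$\Sigma(Z)=\Sigma,\qquad \Sigma^+(Z)=[A\ \ B]\,Z\,[A\ \ B]^T+DD^T,\qquad K(Z)=U\Sigma^\dagger.$$

A *schedule* from $\Sigma$ to $\Sigma'$ is a sequence $Z_0,\dots,Z_{T-1}\succeq0$ that satisfies (3) and

$$\Sigma\preceq\Sigma(Z_0),\qquad \Sigma^+(Z_k)\preceq\Sigma(Z_{k+1}),\qquad \Sigma^+(Z_{T-1})\preceq\Sigma'.$$

The covariances of a plan form a schedule. Conversely, the Schur complement gives

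$$\begin{bmatrix}I\\K(Z)\end{bmatrix}\Sigma(Z)\begin{bmatrix}I\\K(Z)\end{bmatrix}^T\preceq Z.\tag{5}$$

By induction, the gains $K(Z_k)$ produce true covariances no larger than $Z_k$. The constraints, the cost, and separation are all monotone in these covariances. We may therefore specify a plan by a mean trajectory and a schedule.

A schedule is *admissible* if $\mathcal E(Z_k)\subseteq\mathcal C$ for all $k$, so that it can be run during idle steps. A *cycle* is a schedule from a covariance to itself. A *tube* is an admissible cycle of length one; it describes a constant gain and a covariance bound that this gain maintains. Admissibility consists of linear inequalities in $Z_k$, so it is preserved by convex combinations.

We call $\Sigma$ *shrinkable* if a schedule with every $\mathcal E(Z_k)\subset\operatorname{Int}\mathcal C$ leads from $\Sigma$ to some $\Sigma'\prec\Sigma$.

**Assumption III.1.** The limits are symmetric: $\mathcal C=-\mathcal C$.

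**Assumption III.2.** The covariances $c_-I$ and $c_+I$ are shrinkable, where $c_-\le c_+$.

In the notation of [1, Sec. IV], Assumption III.2 holds for any $c_-\le c_+$ in $[c^{(N)}_{1,\delta},c^{(N)}_{2,\delta}]$, provided that $\delta>0$ is smaller than the constraint offsets and $r\ge r^\star(c_\pm)$.

## IV. Averaging Covariance and Mean Trajectories

### A. Averaging the Covariance

A convex combination of schedules averages variances. Constraint (2) involves standard deviations, so we need a stronger operation.

**Lemma IV.1.**

*(a) Given schedules $Z^1,\dots,Z^L$ of equal length from $\Sigma$ to $\Sigma'$, there is a schedule $\bar Z$ of that length from $\Sigma$ to $\Sigma'$ with $|h|_{\bar Z_k}\le\frac1L\sum_i|h|_{Z^i_k}$ for all $h$ and $k$.*

*(b) Let $Z_k$ range over the steps of finitely many cycles. Give these steps weights $\pi_k\ge0$ that sum to one and are constant on each cycle. There is a cycle $\bar Z$ of length one with*

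$$\mathcal E(\bar Z)\subseteq\sum_k\pi_k\mathcal E(Z_k),\qquad \bar Z\preceq\sum_k\pi_kZ_k.$$

The next lemma extends the interpolation argument of [1, Lemma IV.1] to covariances that are not isotropic.

**Lemma IV.2.** *Any shrinkable covariance can be joined to any other by an admissible schedule.*

### B. Averaging the Mean

Take a leg with $T$ steps and extend it in both directions by idle steps. Its *$L$-fold smoothing* is

$$(\tilde\mu_k,\tilde v_k)=\frac1L\sum_{l=0}^{L-1}(\mu_{k-l},v_{k-l}).\tag{6}$$

By linearity, this trajectory joins the same stationary means in $T+L-1$ steps. It stays in every convex region that contains the original leg. By convexity, its total feedforward cost is no larger. Each $\tilde y_k$ is $1/L$ times a sum of terms from $y_0,\dots,y_{T-1}$, with no index repeated.

Symmetry connects the two kinds of averaging. Under Assumption III.1, (2) implies $[-y_k,y_k]+\mathcal E(Z_k)\subseteq\mathcal C$. Hence the schedule of every plan is admissible, and averaging over its $T$ steps gives

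$$\mathcal Z+\frac1T\sum_k\mathcal E(Z_k)\subseteq\mathcal C,\qquad \mathcal Z:=\frac1T\sum_k[-y_k,y_k].\tag{7}$$

## V. A Maximum-Volume Global Planner

### A. Offline Choice of the Tube

For a tube $Z$, define its tightened set and its score by

$$\mathcal C^-(Z)=\{y:y+\mathcal E(Z)\subseteq\mathcal C\},\qquad \Psi(Z)=\frac{\operatorname{vol}\mathcal C^-(Z)}{\rho(Z)^{d+1}}.$$

Let $\Psi_{\sup}$ be the supremum over all tubes. It is at most $\operatorname{vol}\mathcal C/c_T^{d+1}$. The planner selects a tube $Z^*$ with nearly maximal score and with $\Sigma^+(Z^*)\prec\Sigma(Z^*)$. This choice involves neither the map nor the query.

When $\mathcal C$ is a symmetric box, the maximization is a convex problem in $d+1$ variables. Consider the pairs $(\rho,s)$, with $s\ge0$, for which some tube has $\rho(Z)\le\rho$ and tightened half-widths at least $s_1,\dots,s_d$. They form a convex set by Lemma IV.1(b), and membership is a semidefinite feasibility problem. The score is $2^d$ times the product of the coordinates of the perspective image $(1,s)/\rho$.

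The following inequality explains why volume is the right objective.

**Lemma V.1.** *For a symmetric convex body $\mathcal K\subset\mathbb R^d$ and finitely many vectors $y_k$,*

$$\operatorname{vol}\Big(\mathcal K+\sum_k[-y_k,y_k]\Big)\ge\Big(1+\sum_k\|y_k\|_{\mathcal K}\Big)\operatorname{vol}\mathcal K.$$

Suppose a plan uses much more feedforward than a given tube permits. Averaging the plan's feedback into that tube then increases the tube's score. A tube of nearly maximal score must therefore compete with every plan.

**Lemma V.2.** *Suppose Assumption III.1 holds and $Z^*$ is a tube with $\Psi(Z^*)\ge\Psi_{\sup}/\Gamma>0$. Consider a plan of cost $J$ along a convex route whose schedule is a cycle. For every $\theta>0$, the same route can be followed with the constant schedule $Z^*$, and with every $y_k\in\mathcal C^-(Z^*)$, at cost at most*

$$\frac{\Gamma(1+\theta)^{d+1}-1}{\theta}\,J.$$

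### B. Online Planning along a Route

The planner answers a query in three phases.

1. At $\mu^0$, run a fixed admissible schedule from $c_+I$ to $\Sigma(Z^*)$.
2. With the gain $K(Z^*)$, follow each leg by the cheapest mean trajectory that satisfies $y_k\in\mathcal C^-(Z^*)$ and $P\mu_k\in\mathcal S_i$.
3. At $\mu^q$, run a fixed admissible schedule from $\Sigma(Z^*)$ to $c_-I$.

For a polytopic region and a fixed horizon, the second phase is the quadratic program in [1, Prob. V.2]. Each step costs at least $c_T$, so only finitely many horizons need to be examined once a feasible one is found.

## VI. Theoretical Results

Our first theorem bounds the loss from a single precomputed gain.

**Theorem VI.1 (Upper bound).** *Suppose Assumptions III.1 and III.2 hold, and let $\eta>0$. There are a tube $Z^*$ and a constant $C$, depending only on the robot, $c_\pm$, and $\eta$, with the following property. Take any query with a convex route and with $c_-I\preceq\Sigma_{\mathcal I},\Sigma_{\mathcal G}\preceq c_+I$. If it has a plan of cost $J$, then the planner of Section V returns a separated plan of cost at most*

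$$(d+1+\eta)J+C.$$

The constant is paid once, regardless of the number of legs. The competing plan may have any covariance satisfying the constraints at the intermediate stops. For a planar vehicle limited only by a box on its two inputs, the factor is $3+\eta$.

No other tightening has a better worst-case factor.

**Theorem VI.2 (Matching lower bound).** *For every $d\ge1$ and $\eta>0$, there is a minimum-time robot with $(A,B)$ controllable, $A$ and $D$ nonsingular, and $I$ shrinkable, whose only limit is a symmetric cube on its $d$ inputs. It has obstacle-free queries with $\Sigma_{\mathcal I}=\Sigma_{\mathcal G}=I$ that admit plans of cost $J_q\to\infty$, while every separated plan for the $q$th query costs at least $(d+1-\eta)J_q$.*

The dependence on $d$ arises because different legs can need different actuators. It disappears for a roadmap edge that receives its own tightening, provided that the node covariance can be held in place.

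**Theorem VI.3 (One tightening per edge).** *Suppose Assumption III.1 holds and $Z^\circ$ is a tube. Consider a convex one-leg query with $\Sigma_{\mathcal I}=\Sigma_{\mathcal G}=\Sigma(Z^\circ)$. If it has a plan with $T\ge1$ steps, then it has a separated plan with at most $4T-1$ steps. No factor smaller than 4 is valid for all robots, even with $(A,B)$ controllable and $A$ nonsingular.*

Finally, symmetry and stopping are both needed in Theorem VI.1.

**Theorem VI.4 (Unbounded loss).** *Let $\Lambda,\eta>0$. In each of the following settings, there is a minimum-time robot with $I$ shrinkable, together with queries with $\Sigma_{\mathcal I}=\Sigma_{\mathcal G}=I$ that admit plans of cost $J_q\to\infty$, such that every separated plan costs at least $\Lambda J_q$.*

*(a) There are no obstacles, $d=1$, and $\mathcal U=[-b',b]$ with $1<b'/b\le1+\eta$.*

*(b) The control set is a symmetric square, $d=2$, and $r$ is finite. On each leg, the mean position must lie in one given half-plane up to some time and in a second from that time on. No stop is required at the switch.*

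The legs in (b) have the form of the two-set edges in [1, Prob. V.3]. Thus joint reoptimization, which PRISM performs in its local planner, can improve on every separated plan by an unbounded factor when corners are taken in motion.

## VII. Examples

### A. The Smallest Covariance Can Give a Slow Tube

PRISM tightens its constraints using the policy for the smallest shrinkable covariance $c^{(N)}_{1,\delta}I$. Take the minimum-time robot with $A=B=1$, $zD\ge1$, $\mathcal U=[-1,1]$, and no position constraints. Fix $N\ge2$ and $0<\delta<1$.

The variance never falls below $D^2$, so stronger feedback at any step lowers the terminal variance. The policy for $c^{(N)}_{1,\delta}$ therefore has $z\sqrt{Y_k}=1-\delta$ at every step. Its tightened set is $[-\delta,\delta]$, and the global plan for a move of length $\Delta$ has at least $\Delta/\delta$ steps.

In contrast, the gain $-\kappa$ has stationary control variance $\kappa D^2/(2-\kappa)$, which tends to zero with $\kappa$. The planner of Section V thus needs only $(1+\eta)\Delta+O(1)$ steps.

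### B. A Robot with One Shared Unstable Mode

Theorems VI.2 and VI.4 use the following system. Fix an integer $\tau\ge2$ and $\lambda\in(0,1)$. Put $\alpha=1/\lambda$ and $\omega=d/\sqrt{\alpha^2-1}$. The state at time $k$ consists of a position $p_k\in\mathbb R^d$, a damped vibration $f_{k-1},\dots,f_{k-\tau}\in\mathbb R^d$, and an unstable mode $\xi_k\in\mathbb R$:

$$p_{k+1}=p_k+u_k,\qquad f_k=\lambda f_{k-\tau}+u_k,\qquad \xi_{k+1}=\alpha\xi_k+\sum_{j=1}^du_{j,k}+\frac\omega z\,w_k.\tag{8}$$

The three blocks are controllable and have disjoint spectra that exclude zero. Hence $(A,B)$ is controllable and $A$ is nonsingular. A state is stationary exactly when its vibration and unstable mode vanish. We take $r=\infty$ unless stated otherwise.

A *pulse* of amplitude $a$ on axis $j$ has $\tau+2$ steps, and its only nonzero inputs are

$$v_{j,0}=-\lambda a,\qquad v_{j,1}=a,\qquad v_{j,\tau}=\lambda^2a,\qquad v_{j,\tau+1}=-\lambda a.$$

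Starting from rest, it gives $f_{j,0}=-\lambda a$ and $f_{j,1}=a$, with all other values of $f$ zero. Each pair of inputs returns $\xi$ to zero. The pulse therefore ends at rest, moves $p_j$ by $(1-\lambda)^2a$, and has $\sum_k|v_{j,k}|=(1+\lambda)^2|a|$.

Bounded feedforward must spread this effort over time and still wait for the vibration to end.

**Lemma VII.1.** *Consider a mean trajectory of (8) between stationary means that moves $p_j$ by $\Delta>0$ and has $|v_{j,k}|\le s$ for all $k$. Then $|f_{j,k}|\le s/(1-\lambda)$ for all $k$, and the trajectory has at least $\tau+\Delta/s$ moving steps.*

Write $\nu_{j,k}=z\sqrt{(Y_k)_{jj}}$ for the part of actuator $j$ reserved for feedback at step $k$. The unstable mode imposes a lower bound on the average of these quantities. To first order, that is its only requirement.

**Lemma VII.2.**

*(a) Every cycle of (8) satisfies $\sum_{j,k}(\nu_{j,k}-1)\ge0$.*

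*(b) Let the entries of $\phi\in\mathbb R^{d\times T}$ have positive sum. For all sufficiently small $\beta>0$, there is a cycle of length $T$ with $\nu_{j,k}<1+\beta\phi_{j,k}$ and $\Sigma^+(Z_k)\prec\Sigma(Z_{k+1})$ for all $j,k$, where time is taken modulo $T$.*

### C. A Robot That Must Prepare and Recover

The lower bound in Theorem VI.3 uses scalar states $p,e,g,a^1,\dots,a^\tau,b^1,\dots,b^\tau$ and three unconstrained inputs. The position is $p$, and

$$\begin{aligned}
&e_{k+1}=u^1_k+2w_k/z,&&g_{k+1}=u^2_k,&&a^1_{k+1}=e_k-u^2_k,\\
&p_{k+1}=p_k+u^3_k,&&b^1_{k+1}=u^3_k,&&(a^{i+1}_{k+1},b^{i+1}_{k+1})=(a^i_k,b^i_k)\quad(i<\tau).
\end{aligned}\tag{9}$$

For $\tau\ge2$ and $0<\beta<1$, the limits are

$$|g|+|b^1|\le1,\qquad |b^\tau|\le\beta,\qquad \sum_i|a^i|\le\sqrt{\tau+2\beta+\beta^2}.\tag{10}$$

A separated plan spends about $\tau$ steps on each of four tasks: clearing initial uncertainty from $b$, applying feedforward, waiting for the mean of $b$ to vanish, and clearing excess uncertainty from $a$. A jointly optimized plan overlaps all four.

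This system is controllable, but $A$ is singular. To make $A$ nonsingular, substitute $u=u'+Fx$, where $F$ acts only on the non-position states and places their poles at $1/2$. The inputs are unconstrained, so this changes neither the feasible state trajectories nor their idle steps.

## VIII. Conclusion

Under symmetric limits, with convex rest-to-rest legs, a fixed inflation, and boundary covariances in a shrinkable range, the worst-case price of one constraint tightening is $d+1$. A constant gain chosen by a volume rule comes arbitrarily close to this factor, up to an additive constant. Tailoring the tightening to one edge with a holdable node covariance gives the tight factor 4 in duration. Asymmetric limits or corners taken in motion can make the price unbounded.

These are worst-case statements, and the extremal robots spend almost all of their available range on feedback. We have not estimated the additive constant or the further loss caused by fixing the obstacle inflation.

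## Appendix

**Proof of Lemma IV.1.**

(a) Drive $L$ copies of (1) by the same $x_0\sim\mathcal N(0,\Sigma)$ and the same noise. Copy $i$ uses zero feedforward and the gains $K(Z^i_k)$. The average $(\bar x_k,\bar u_k)$ obeys the same dynamics and is independent of $w_k$. Its covariance $\bar Z_k$ therefore satisfies $\Sigma(\bar Z_{k+1})=\Sigma^+(\bar Z_k)$. The triangle inequality for standard deviations gives the stated bound, which implies (3). Applied to $\bar x_T$, it also gives $\Sigma^+(\bar Z_{T-1})\preceq\Sigma'$.

(b) Index each cycle cyclically. Put $K_k=K(Z_k)$ and $F_k=A+BK_k$. By (5),

$$F_k\Sigma(Z_k)F_k^T+DD^T\preceq\Sigma(Z_{k+1}).$$

Define the noise responses

$$X_{k,0}=D,\qquad X_{k+1,\ell+1}=F_kX_{k,\ell},\qquad G_{k,\ell}=\begin{bmatrix}I\\K_k\end{bmatrix}X_{k,\ell}.$$

Induction on $L$ gives $\sum_{\ell<L}X_{k,\ell}X_{k,\ell}^T\preceq\Sigma(Z_k)$ for every $k$. Hence $\sum_{\ell\ge0}G_{k,\ell}G_{k,\ell}^T\preceq Z_k$, again by (5).

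Set $\bar G_\ell=\sum_k\pi_kG_{k,\ell}$ and $\bar Z=\sum_{\ell\ge0}\bar G_\ell\bar G_\ell^T$. The triangle inequality in $\ell^2$ shows that the series converges and that

$$|h|_{\bar Z}\le\sum_k\pi_k|h|_{Z_k}\quad\text{for all }h.$$

Comparing support functions gives the inclusion of ellipsoids. Squaring and applying Jensen's inequality gives $\bar Z\preceq\sum_k\pi_kZ_k$, and hence (3).

Let $\bar X_\ell$ be the state block of $\bar G_\ell$. We have $\bar X_0=D$. Since $\pi_{k+1}=\pi_k$, we also have $\bar X_{\ell+1}=[A\ \ B]\bar G_\ell$. Therefore $\Sigma(\bar Z)=\Sigma^+(\bar Z)$. ∎

**Proof of Lemma IV.2.**

Let $\Sigma^0$ and $\Sigma^1$ be shrinkable. By repeating their shrinking schedules, we may assume that these have equal length and lead from $\Sigma^i$ to $\Sigma^i-\kappa I$, for a common $\kappa>0$. Put $\Sigma^\gamma=(1-\gamma)\Sigma^0+\gamma\Sigma^1$.

The convex combination of the two schedules with weight $\gamma$ leads from $\Sigma^\gamma$ to $\Sigma^\gamma-\kappa I$. For a positive integer $L\ge\|\Sigma^1-\Sigma^0\|_2/\kappa$, we have $\Sigma^\gamma-\kappa I\preceq\Sigma^{\gamma+1/L}$. Concatenate these schedules for $\gamma=0,1/L,\dots,(L-1)/L$. ∎

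**Proof of Lemma V.1.**

Let $\mathcal K'\supseteq\mathcal K$ be a convex body and let $y\ne0$. Adding $[-y,y]$ lengthens every chord of $\mathcal K'$ parallel to $y$ by $2\|y\|_2$. Since $\mathcal K-\mathcal K=2\mathcal K$, every chord of $\mathcal K$ in that direction has length at most $2\|y\|_2/\|y\|_{\mathcal K}$. Integrating over the parallel lines that meet $\mathcal K$ gives

$$\operatorname{vol}(\mathcal K'+[-y,y])\ge\operatorname{vol}\mathcal K'+\|y\|_{\mathcal K}\operatorname{vol}\mathcal K.$$

Add the segments one at a time. ∎

**Proof of Lemma V.2.**

Write $\mathcal K=\mathcal C^-(Z^*)$ and $\rho^*=\rho(Z^*)$. The set $\mathcal K$ is a symmetric convex body. For the given plan, define

$$\bar\rho=\frac1T\sum_k\rho(Z_k),\qquad \bar g=\frac1T\sum_k\|y_k\|_{\mathcal K},\qquad E=\sum_kv_k^TRv_k,$$

so that $J=T\bar\rho+E$.

For $t>0$, apply Lemma IV.1(b) with weight $1/(1+t)$ on $Z^*$ and weight $t/((1+t)T)$ on each step of the plan. By (7), the resulting cycle $\bar Z$ satisfies

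$$\mathcal C^-(\bar Z)\supseteq\frac{\mathcal K+t\mathcal Z}{1+t},\qquad \rho(\bar Z)\le\frac{\rho^*+t\bar\rho}{1+t}.$$

In particular, $0\in\mathcal C^-(\bar Z)$, so $\bar Z$ is a tube. Lemma V.1 yields

$$\Gamma\,\Psi(Z^*)\ge\Psi(\bar Z)\ge\Psi(Z^*)\,\frac{(1+t)(1+t\bar g)}{(1+t\bar\rho/\rho^*)^{d+1}}.$$

Take $t=\theta\rho^*/\bar\rho$ and use $(1+t)(1+t\bar g)\ge1+t(1+\bar g)$. This gives

$$\rho^*(1+\bar g)\le\frac{\Gamma(1+\theta)^{d+1}-1}{\theta}\,\bar\rho.\tag{11}$$

Now let $g_i$ be the sum of $\|y_k\|_{\mathcal K}$ over the steps of leg $i$. Smooth that leg by (6) with $L_i=\max(1,\lceil g_i\rceil)$. Every smoothed output has norm at most $g_i/L_i\le1$, so it lies in $\mathcal K$. The leg stays in $\mathcal S_i$ and becomes longer by $L_i-1\le g_i$ steps.

The smoothed route thus takes at most $T(1+\bar g)$ steps and costs at most $T\rho^*(1+\bar g)+E$. The factor in (11) is at least one, so the claim follows. ∎

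**Proof of Theorem VI.1.**

Let $Z^\circ$ be the arithmetic mean of the steps of a shrinking schedule for $c_+I$. Summing the schedule inequalities gives $\Sigma^+(Z^\circ)\prec\Sigma(Z^\circ)$. The strict face inequalities are preserved as well. Thus $Z^\circ$ is a tube of positive score.

Choose $\theta>0$ so small that

$$\frac{(1+\theta^2)(1+\theta)^{d+1}-1}{\theta}\le d+1+\eta.$$

Take a tube with score greater than $\Psi_{\sup}/(1+\theta^2)$. Let $Z^*$ be its convex combination with $Z^\circ$, with a small positive weight on $Z^\circ$. The face offsets of $\mathcal C^-(Z)$ depend continuously on $Z$, so the score inequality persists. Moreover, $\Sigma^+(Z^*)\prec\Sigma(Z^*)$ and $\mathcal E(Z^*)\subset\operatorname{Int}\mathcal C$. Hence $\Sigma(Z^*)$ is shrinkable.

Lemma IV.2 supplies the schedules for the first and third phases of the planner. Let $C_1$ be their total cost. It also supplies an admissible schedule from $c_+I$ to $c_-I$, of some cost $C_0$.

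Append the latter schedule to the given plan as idle steps. This is possible because $\Sigma_{\mathcal G}\preceq c_+I$. The extended schedule is a cycle because $c_-I\preceq\Sigma_{\mathcal I}$. By Lemma V.2 with $\Gamma=1+\theta^2$, the second phase is feasible and costs at most $(d+1+\eta)(J+C_0)$.

The three phases form a plan for the query, since $\Sigma_{\mathcal I}\preceq c_+I$ and $c_-I\preceq\Sigma_{\mathcal G}$. All moving steps use $Z^*$, so the plan is separated. Take $C=(d+1+\eta)C_0+C_1$. ∎

**Proof of Theorem VI.2.**

Use (8) with $\mathcal U=[-1-\beta,1+\beta]^d$. Constraint (2) becomes $|v_{j,k}|+\nu_{j,k}\le1+\beta$.

*A fast plan.* A *round* applies a pulse of amplitude $d\beta\tau/(1+\lambda)^2$ to each axis in turn. It takes $d(\tau+2)$ steps. Each pulse has total absolute input $d\beta\tau$ and displacement

$$\Delta=\vartheta d\beta\tau,\qquad \vartheta=\Big(\frac{1-\lambda}{1+\lambda}\Big)^2.$$

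Over one round, the array $\phi_{j,k}=1-|v_{j,k}|/\beta$ does not depend on $\beta$. Its entries sum to $d^2(\tau+2)-d^2\tau>0$. For small $\beta$, Lemma VII.2(b) gives a cycle with $|v_{j,k}|+\nu_{j,k}<1+\beta$. Its initial covariance is positive definite and shrinkable.

The covariance inequalities of this cycle are strict, so we may add a small multiple of the identity to $DD^T$. Lemma VII.2(a) remains valid, because a cycle for the larger noise is a cycle for the original noise. A linear change of state coordinates then makes the initial covariance equal to $I$.

The $q$th route consists of the endpoints of the pulses in $q$ rounds. Repeating the cycle gives a plan of cost $J_q=qd(\tau+2)$.

*Separated plans.* Suppose a separated plan has $T$ steps, of which $T_m$ are moving. Let $s_j=\max_k|v_{j,k}|>0$ and $x=\sum_js_j/(d\beta)$. Separation gives $\nu_{j,k}\le1+\beta-s_j$ at moving steps. At idle steps, $\nu_{j,k}\le1+\beta$. The schedule is a cycle, so Lemma VII.2(a) gives

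$$T_m\sum_js_j\le d\beta T.\tag{12}$$

Thus $T\ge\max(1,x)\,T_m$. Apply Lemma VII.1 to every leg and use $\sum_j1/s_j\ge d^2/\sum_js_j$ to obtain

$$T_m\ge q\sum_j\Big(\tau+\frac\Delta{s_j}\Big)\ge qd\tau\Big(1+\frac{\vartheta d}{x}\Big).$$

For both $x\le1$ and $x\ge1$, it follows that

$$T\ge qd\tau(1+\vartheta d)=\frac{\tau}{\tau+2}(1+\vartheta d)\,J_q.$$

Choose $\lambda$ small and $\tau$ large, and then choose $\beta$ as above. ∎

**Proof of Theorem VI.3.**

*Upper bound.* For $i=0,\dots,T-1$, form a schedule that uses $Z^\circ$ for $i$ steps, runs the plan's schedule three times, and uses $Z^\circ$ for $T-1-i$ more steps. Each of these is an admissible schedule of length $4T-1$ from $\Sigma(Z^\circ)$ to itself. Lemma IV.1(a) combines them into an admissible schedule $\bar Z$.

For $T-1\le k\le3T-1$, the $T$ schedules occupy each step of the original schedule exactly once. Hence $\mathcal E(\bar Z_k)\subseteq\frac1T\sum_l\mathcal E(Z_l)$. By (7), $\mathcal Z+\mathcal E(\bar Z_k)\subseteq\mathcal C$ throughout this window.

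The $T$-fold smoothing of the mean has $2T-1$ steps, and all its outputs lie in $\mathcal Z$. Run it inside the window and idle at all other times. The resulting plan is separated.

*Lower bound.* Use (9) and (10), and write $\operatorname{sd}$ for $z$ times the standard deviation. Define $Z^\circ$ as follows:

- $p=b^1=0$, $g=a^1$, and $u=(0,e/2,0)$;
- the variables $e,a^1,\dots,a^\tau,b^2,\dots,b^\tau$ are independent;
- $\operatorname{sd}(e)=2$, $\operatorname{sd}(a^i)=1$ for all $i$, and $\operatorname{sd}(b^i)=\beta$ for $i\ge2$.

The limits hold, and one step reproduces the state covariance except that $b^2$ becomes zero. Thus $Z^\circ$ is a tube. The query moves $p$ from $0$ to $\beta$.

Apply $u=(0,(1-\beta)e/2,\beta)$ once, followed by $u=(0,e/2,0)$ for $\tau$ steps. At time 1, $b^1=\beta$ and $\operatorname{sd}(g)=1-\beta$. At times $1,\dots,\tau$, the $a^i$ are independent, and one has $\operatorname{sd}$ equal to $1+\beta$ while the others have $\operatorname{sd}$ equal to 1. The mean of $b^\tau$ is nonzero only at time $\tau$, when $b^\tau=\beta$ exactly. All limits therefore hold. At time $\tau+1$, the mean is stationary and the covariance is at most $\Sigma(Z^\circ)$. This is a plan with $\tau+1$ steps.

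Now take a separated plan with $T'$ steps. Let $s=\max_k|\mathbb Eb^1_k|>0$. Let $k_1$ and $k_2$ be the first and last times at which $\mathbb Eb^1_k\ne0$. The required displacement gives

$$(k_2-k_1+1)s\ge\beta.\tag{13}$$

Whenever $\mathbb Eb^1_k\ne0$, the steps $k,\dots,k+\tau-1$ are moving, and that mean reaches $b^\tau$ at the last of them. Separation therefore gives, at every moving step $l$,

$$\operatorname{sd}(b^\tau_l)\le\beta-s,\qquad \operatorname{sd}(g_l)\le1-s.$$

For the second inequality, add the separated constraints for $g+b^1$ and $g-b^1$ and use the triangle inequality.

For $l\le\tau-2$, the variable $b^\tau_l=b_0^{\tau-l}$ has $\operatorname{sd}$ equal to $\beta$. These steps must be idle, so $k_1\ge\tau-1$.

For $l\ge1$, the variable $a^1_l+g_l=e_{l-1}$ has $\operatorname{sd}$ at least 2. Thus $\operatorname{sd}(a^1_l)\ge1+s$ at every moving step. At time $k_2+\tau-1$, all $\tau$ variables $a^i$ consequently have $\operatorname{sd}$ at least $1+s$. Averaging the variance bounds for $\sum_i\pm a^i$ over all signs gives

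$$\tau(1+s)^2\le\tau+2\beta+\beta^2,\qquad\text{so}\qquad \frac\beta s\ge\frac{\tau}{1+\beta/2}.$$

Finally, $a^1_{k_2+\tau-1}$ remains in the state through time $k_2+2\tau-2$, and its variance exceeds the goal bound. Hence $T'\ge k_2+2\tau-1$. Together with (13), this yields

$$T'\ge3\tau-3+\frac{\tau}{1+\beta/2}.$$

The right side divided by $\tau+1$ tends to 4 as $\tau\to\infty$ and $\beta\to0$. ∎

**Proof of Theorem VI.4.**

(a) Use (8) with $d=1$, $\tau=2$, and $\lambda=1/2$. Fix $M>0$ and let

$$\mathcal U=[-1-(2M+1)\beta,\ 1+\beta].$$

A *round trip* is a pulse of amplitude $M\beta$ followed by one of amplitude $-M\beta$. It has eight steps, with $\sum_kv_k=0$ and $|v_k|\le M\beta$.

For small $\beta$, Lemma VII.2(b) gives a cycle $(Z_k)$ of length eight with $\nu_k<1+\beta/2-v_k$. It also gives a cycle $Z^\circ$ of length one with $\nu<1+\beta/2$. Both have strict covariance inequalities. In particular, $\Sigma(Z^\circ)$ is shrinkable, and we choose coordinates in which it equals $I$.

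For $\gamma\in[0,1]$ and small $\beta$, the schedule $(1-\gamma)Z^\circ+\gamma Z_k$ satisfies

$$\nu_k^2\le(1+\beta/2-\gamma v_k)^2+\gamma(1-\gamma)v_k^2\le(1+\beta-\gamma v_k)^2.$$

The last inequality holds uniformly in $\gamma$ because $v_k^2\le M^2\beta^2$. It follows that $\gamma v_k+\nu_k\le1+\beta$ and $-\gamma v_k+\nu_k\le1+(2M+1)\beta$. Each combined schedule can therefore be run along a round trip scaled by $\gamma$.

The construction in the proof of Lemma IV.2 uses only such combinations. It takes the covariance from $I$ to $\Sigma(Z_0)$, and back, in a fixed number of scaled round trips. The route that travels $q$ times from $0$ to $M\beta/4$ and back thus has a plan of cost $J_q=8q+O(1)$.

For a separated plan with $T$ steps, of which $T_m$ are moving, put $s=\max_kv_k$. Moving steps have $\nu_k\le1+\beta-s$, and idle steps have $\nu_k\le1+\beta$. Lemma VII.2(a) gives $sT_m\le\beta T$. The forward legs require $sT_m\ge qM\beta/4$. Hence $T\ge qM/4$. Take $M>32\Lambda$, then $\beta$ small enough that also $2M\beta\le\eta$, and then $q$ large.

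(b) Use (8) with $d=2$, $\lambda=1/10$, and $\mathcal U=[-1-\beta,1+\beta]^2$, where $\beta<1$. Redefine the position at time $k$ as

$$(X_1,X_2)=(p_{1,k},\ f_{1,k-1}+\kappa p_{2,k}),\qquad\kappa>0.$$

Consider a pulse of amplitude $a=\beta\tau$ on the first axis. Its total absolute input is $1.21\beta\tau<2\beta(\tau+2)$. As in the proof of Theorem VI.2, for small $\beta$ it can be run with a cycle whose initial covariance is shrinkable. Normalize that covariance to $I$, and choose a finite $r$ large enough for the cycle.

The first leg joins the endpoints of this pulse. It must pass from $\{X_1\le X_2+a/10\}$ to $\{X_1\ge a/2\}$. The remaining $q-1$ legs are consecutive translates along the first axis. The first three positions of the pulse are

$$(0,0),\qquad(-0.1a,-0.1a),\qquad(0.9a,a).$$

All three lie in the first half-plane, and $X_1\ge0.81a$ from the third on. Thus there is a plan of cost $J_q=q(\tau+2)$.

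Every point in both half-planes has $X_2\ge2a/5$. On each leg of any plan, the mean therefore has $|f_{1,k}|\ge a/5$ or $\kappa|p_{2,k}|\ge a/5$ at some time.

Suppose the first alternative occurs on some leg of a separated plan. Lemma VII.1 then gives $\max_k|v_{1,k}|\ge0.18\beta\tau$. It also gives $T_m\ge q\tau$. By (12), $T\ge0.09q\tau^2$.

Otherwise the second alternative occurs on every leg. Each leg starts with $p_2=0$ and has $|v_{2,k}|\le2$, so it takes at least $a/(10\kappa)$ steps. With $\kappa=a/(10\tau^2)$, this gives $T\ge q\tau^2$.

In both cases $T/J_q\ge0.09\tau^2/(\tau+2)$, which exceeds $\Lambda$ for large $\tau$. ∎

**Proof of Lemma VII.1.**

The bound on $f_{j,k}$ follows by induction from (8). Delete the idle steps. What remains is a trajectory between the same means, with some number $T$ of steps. Because both ends are stationary, $f_{j,k}$ can be nonzero only for $0\le k<T-\tau$. Therefore

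$$\Delta=\sum_{k=0}^{T-1}(f_{j,k}-\lambda f_{j,k-\tau})=(1-\lambda)\sum_{k=0}^{T-\tau-1}f_{j,k}\le(T-\tau)s.\qquad∎$$

**Proof of Lemma VII.2.**

Put $\chi(\sigma)=\sqrt{\sigma^2-\omega^2}$ for $\sigma\ge\omega$.

(a) Let $\sigma_k$ be $z$ times the standard deviation of $\xi$ under $Z_k$. The schedule inequality gives $\sigma_{k+1}\ge\omega$. Together with the triangle inequality, it also gives

$$\alpha\sigma_k\le\chi(\sigma_{k+1})+\sum_j\nu_{j,k}.$$

Since $d=\omega\sqrt{\alpha^2-1}$, the Cauchy–Schwarz inequality gives $\chi(\sigma)+d\le\alpha\sigma$. Hence $\sum_j(\nu_{j,k}-1)\ge\alpha(\sigma_k-\sigma_{k+1})$. Sum around the cycle.

(b) We first control the unstable mode, then the position, and then make the inequalities strict.

*The unstable mode.* Subtract the positive average of the entries of $\phi$ from each entry. The resulting array $\phi'$ has sum zero, so there are numbers $\zeta_k$, indexed modulo $T$, with $\alpha(\zeta_k-\zeta_{k+1})=\sum_j\phi'_{j,k}$.

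At $\sigma_*=\alpha\omega/\sqrt{\alpha^2-1}$, we have $\alpha\sigma_*-\chi(\sigma_*)=d$ and $\chi'(\sigma_*)=\alpha$. For $\sigma_k=\sigma_*+\beta\zeta_k$, Taylor's theorem gives

$$\alpha\sigma_k-\chi(\sigma_{k+1})=d+\beta\sum_j\phi'_{j,k}+O(\beta^2).$$

Write the left side as $\sum_jn_{j,k}$, with $n_{j,k}=1+\beta\phi'_{j,k}+O(\beta^2)$. For small $\beta$, we have $0<n_{j,k}<1+\beta\phi_{j,k}$.

Use the periodic feedback $u_{j,k}=-n_{j,k}\xi_k/\sigma_k$. It multiplies $\xi_k$ by $\chi(\sigma_{k+1})/\sigma_k$. The product of these multipliers over one period is $\prod_k\chi(\sigma_k)/\sigma_k<1$. The variance recursion for $\xi$ thus has a unique periodic solution, and substitution shows that it is $\sigma_k^2/z^2$.

*The position.* Regard $D$ as a column vector. Let $G^i_\ell=(x^i_\ell,u^i_\ell)$ be the noise-free response under this feedback, $\ell$ steps after starting from the state $D$ at time $i$ modulo $T$. By the preceding paragraph,

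$$z^2\sum_{\ell\ge0}\big(u^{k-\ell}_{j,\ell}\big)^2=n_{j,k}^2.$$

In each response, $\xi$, $u$, and $f$ decay geometrically, and the position converges geometrically to a limit $p^i_\infty$.

A sum of pulses moves the robot from the origin to rest at $-p^i_\infty$. The inputs of its $L$-fold smoothing have squared sum $O(1/L)$, since there are $O(L)$ of them and each is $O(1/L)$. Add this smoothed trajectory to $G^i$, and call the result $\hat G^i$. It still solves the noise-free dynamics from the state $D$, and it is square summable. Define

$$Z_k=\sum_{\ell\ge0}\hat G^{k-\ell}_\ell\big(\hat G^{k-\ell}_\ell\big)^T.$$

Separating the term $\ell=0$ shows that $\Sigma(Z_{k+1})=\Sigma^+(Z_k)$. There are only $T$ distinct corrections, so $\nu_{j,k}\le n_{j,k}+O(L^{-1/2})$. For large $L$, this is less than $1+\beta\phi_{j,k}$.

*Strictness.* By controllability, there are $\hat K$ and $\hat\Sigma\succ0$ with $(A+B\hat K)\hat\Sigma(A+B\hat K)^T\prec\hat\Sigma$. Add the same small positive multiple of

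$$\begin{bmatrix}I\\\hat K\end{bmatrix}\hat\Sigma\begin{bmatrix}I\\\hat K\end{bmatrix}^T$$

to every $Z_k$. This gives $\Sigma^+(Z_k)\prec\Sigma(Z_{k+1})$ and preserves the strict bounds on $\nu_{j,k}$. ∎
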